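# Discrete-type approximations for non-Markovian optimal stopping problems: the gain of a Brownian observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an observer of a $d$-dimensional Brownian motion can gain, in optimal stopping, over an observer of its coordinatewise hitting-time skeleton. The scheme of Leão, Ohashi and Russo, and the Monte Carlo method built on it, use the assertion that nothing is gained when the reward depends only on the skeleton. This would bound the error in the value by the uniform error in the reward, with constant one. We show that the assertion fails in every dimension, and we find the correct constant. Uniformly over small meshes, it equals $3$ for $d=1$ and $\frac{4}{\pi^2}d\log d+O(d)$ in general. For mesh $\epsilon$ and horizon $T$ with $T\epsilon^{-2}\ge\max(d,16)$, and reward errors measured in $L^p$, we obtain it up to $O_p(d)$. It has two regimes for $p=1$ and three for $p>1$. For $p>1$ we also prove a dimension-free error estimate, in which the modulus of continuity of the reward enters at scale $\epsilon^2\log\log(T\epsilon^{-2})$. For finite $p$ this scale is optimal.

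## 1. Introduction

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$, and let $Z$ be a continuous adapted reward on $[0,T]$. The optimal stopping problem asks for
$$S(Z)=\sup_{\tau\le T}\mathbb E\,Z(\tau),\tag{1.1}$$
where $\tau$ runs over $\mathbb F$-stopping times. When $Z$ depends on the whole past of $B$, a numerical method has to discretize the filtration as well as the reward.

Leão and Ohashi [12] do this by recording the successive times at which each coordinate of $B$ moves by $\pm\epsilon$, together with the signs of the moves. This record is the *discrete-type skeleton*. Leão, Ohashi and Russo [13] replace $Z$ by a step process $Y$ adapted to the skeleton, and (1.1) by the value $V(Y)$ of stopping $Y$ with skeleton information only. Bezerra, Ohashi, Russo and de Souza [4] compute $V(Y)$ by a Longstaff–Schwartz algorithm. Both papers return from $V(Y)$ to (1.1) through the identity
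$$V(Y)=S(Y)\tag{1.2}$$
and its consequence
$$|S(Z)-V(Y)|\le\mathbb E\sup_{t\le T}|Z(t)-Y(t)|.\tag{1.3}$$
See Proposition 3.1 and Theorem 3.2 in [13], and Section 3 and the proof of Theorem 4.1 in [4].

Identity (1.2) says that watching $B$ between the hitting times is worth nothing. Yet the position of each coordinate helps to predict its next sign, and (1.2) is in fact false. We therefore ask: *what is this information worth, and how does the answer depend on the dimension and the mesh?*

Enlarging a filtration leaves stopping values unchanged under the immersion hypothesis of Brémaud and Yor [6]; see Lamberton and Pagès [11]. The skeleton filtration is not immersed in $\mathbb F$, since it has discontinuous martingales. Coquet and Toldo [7] prove convergence of stopping values along subfiltrations, without rates. Bartl, Beiglböck, Pammer, Schrott and Zhang [2] obtain quantitative stability from couplings that are causal up to a delay. Niesen and Tchamkerten [15] study how to track a stopping time through noisy observations. To our knowledge, the loss caused by the skeleton has not been computed before.

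Put $N=T\epsilon^{-2}\ge16$ and $L=\log N$. Let $K_p(d,N)$ be the best constant in (1.3) when the supremum on the right is measured in $L^p$. Define
$$h_1=\frac1{\pi^2}\log\min\{d^2,\,dL\},\qquad h_p=\frac1{\pi^2}\log\min\{d^2,\,dL,\,L^{16/7}\}\quad(1<p\le\infty).\tag{1.4}$$
Our main result, contained in Theorems 4.1 and 5.1, is
$$K_p(d,N)=2d\,h_p+O_p(d)\qquad\text{for }d\le N.\tag{1.5}$$
The upper bound holds for every $d$. In particular, the convergence rates that [4] and [13] deduce from (1.3) survive in each fixed dimension. Proposition 3.1 shows that the best constant valid for all $N$ is exactly $3$ when $d=1$. Theorem 4.2 gives, for $p>1$, a replacement for (1.3) whose constant does not depend on $d$.

The exponents have the following informal explanation. Measure time in units of $\epsilon^2$ and put $\lambda=\pi^2/8$. After a delay $u$, about $de^{-\lambda u}$ coordinates have not yet jumped, and each retains a sign bias of order $e^{-3\lambda u}$. The Brownian observer can wait for a configuration of probability $N^{-c}$ in which the biases align. The reward can in turn depend on a rare pattern of the late signs, and the exponent $p$ limits how rare that pattern may be. The delay at which the combined effect becomes negligible is $h_p$.

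The upper bound uses Bonami's inequality [5], applied to small sets as in Kahn, Kalai and Linial [10]. It also uses a minorization related to the quasi-stationary times of Diaconis and Miclo [8], the randomized stopping times of Baxter and Chacon [3], and a summation by parts in the manner of Garsia [9]. The first regime in (1.4) is analogous to a cutoff in the separation distance of Aldous and Diaconis [1].

Section 2 describes the skeleton and states a forgetting estimate. Section 3 compares the two stopping problems. Section 4 proves the error estimates, and Section 5 shows that they are sharp. The Appendix proves the forgetting estimate.

## 2. Preliminaries

By Brownian scaling we take mesh $1$ and horizon $N\ge16$. Thus $L\ge2$ and $\log L\ge1$. The letters $C,c$ denote positive absolute constants, and a subscript indicates dependence on a parameter.

Set $T^j_0=0$ and
$$T^j_n=\inf\{t>T^j_{n-1}:|B^j(t)-B^j(T^j_{n-1})|=1\}.$$
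Let $A^j=B^j(T^j_n)$ on $[T^j_n,T^j_{n+1})$, so that $A^j(t)$ is the last integer visited by $B^j$. The unobserved part $X=B-A$ takes values in $(-1,1)^d$.

Let $\mathbb G=(\mathcal G_t)$ be the filtration of $A$, let $T_1<T_2<\cdots$ be its jump times, and put $T_0=0$. Write $\mathsf n^j(t)$ for the number of jumps of $A^j$ in $(0,t]$, and $\mathsf n=\sum_j\mathsf n^j$. The *clock* is the $\sigma$-field $\mathcal C$ generated by all the $T^j_n$. We use four elementary properties.

**(P1) Counting.** Itô's formula between jumps gives
$$\mathsf n^j(t)+X^j(t)^2=t+2\int_0^tX^j\,dB^j.\tag{2.1}$$
Hence, for every finite $\mathbb F$-stopping time $\tau$ and every $r<\infty$,
$$\big|\mathbb E[\mathsf n^j(\tau+t)-\mathsf n^j(\tau)\mid\mathcal F_\tau]-t\big|\le1,\qquad\|\mathsf n^j(\tau+t)-\mathsf n^j(\tau)\|_r\le C_r(t+1).\tag{2.2}$$

**(P2) Restarting.** Fix $s\ge0$ and put $x_j=X^j(s)$. Let $D_j=(\zeta_j,\sigma_j)$ be the waiting time and the sign of the first jump of $A^j$ after $s$. Given $\mathcal G_s$, the pairs $(x_j,D_j)$ are independent. Given $\mathcal F_s$, the $D_j$ are independent with densities $f_{x_j}$. Here $f_x(v,\sigma)$ is the density of the exit time and exit point of $(-1,1)$ for Brownian motion started at $x$.

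The processes $\widetilde B^j=B^j(s+\zeta_j+\cdot)-B^j(s+\zeta_j)$ are Brownian motions, jointly independent of $\mathcal F_s\vee\sigma(D)$. Together with $\mathcal G_s$ and $D$, they determine $A$. Consequently
$$\mathbb P(E\mid\mathcal G_\infty)=\mathbb P(E\mid\mathcal G_s,D),\qquad E\in\mathcal F_s.\tag{2.3}$$

**(P3) Symmetry.** The signs of the jumps of $A$ are independent fair signs, independent of $\mathcal C$.

Let $g^j_t$ be the last of the times $T^j_n$ in $[0,t]$. Let $\mathcal K_t$ be generated by all the $g^j_t$ and the paths $B^j(\cdot\wedge g^j_t)$. This is a filtration with $\mathcal G_t\subset\mathcal K_t\subset\mathcal F_t$. Given $\mathcal K_t$, the processes $B^j(g^j_t+\cdot)-B^j(g^j_t)$ are independent and symmetric. Indeed, each is a Brownian motion conditioned to stay in $(-1,1)$ until time $t-g^j_t$. The same holds at integer-valued $\mathbb G$-stopping times, by conditioning on their value.

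**(P4) The exit density.** With $\lambda=\pi^2/8$, the Dirichlet eigenfunction expansion reads
$$f_x(v,\sigma)=\frac\pi4\sum_{m\ge1}m\,e^{-m^2\lambda v}\sigma^{m-1}\sin\frac{m\pi(1-x)}2.$$
Since $|\sin my|\le m|\sin y|$, there are functions $|\chi_m|\le1$ such that
$$f_x(v,\sigma)=\frac\pi4e^{-\lambda v}\cos\frac{\pi x}2\,\Big(1+\sum_{m\ge2}m^2e^{-(m^2-1)\lambda v}\sigma^{m-1}\chi_m(x)\Big).\tag{2.4}$$
For $v\ge1$ we have $\sum_{m\ge2}m^2e^{-(m^2-1)\lambda v}\le\min\{1/2,Ce^{-3\lambda v}\}$. In particular $\mathbb P(\zeta_j>v\mid\mathcal F_s)\le Ce^{-\lambda v}$. Moreover,
$$f_x(v,1)-f_x(v,-1)=\pi\sum_{l\ge1}l\,e^{-4l^2\lambda v}\sin l\pi(1-x).$$
The same sine inequality shows that the first term dominates, so
$$\sin(\pi x)\big(f_x(v,1)-f_x(v,-1)\big)\ge c\,e^{-4\lambda v}\sin^2(\pi x),\qquad v\ge1.\tag{2.5}$$

The next result measures what the skeleton can still reveal, after a delay $u$, about an event in the Brownian past. For $2\le q\le\infty$, let $w_q(E,t)$ be the conditional $L^q$ norm, given $\mathcal G_t$, of
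$$\mathbb P(E\mid\mathcal G_\infty)-\mathbb P(E\mid\mathcal G_t).$$

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Put*
$$\ell_q(u)=C_0\min\big\{d\,e^{-4\lambda u},\ \sqrt{dL}\,e^{-4\lambda u},\ \sqrt{qL}\,e^{-7\lambda u/2}\big\}.$$
*If $2\le q\le\infty$, $u\ge2$ and $\ell_q(u)\le1$, then for all $s\ge0$ and $E\in\mathcal F_s$,*
$$\mathbb E[w_q(E,s+u)\mid\mathcal G_s]\le2\,\ell_q(u)\,\mathbb P(E\mid\mathcal G_s)^{1-1/L}.$$

The proof is given in the Appendix. The exponent $1-1/L$ will allow us to sum over about $N$ disjoint events at a bounded cost.

## 3. Brownian and skeleton stopping problems

As in [4] and [13], the scheme uses $\bar n=d\lceil N\rceil$ periods. Put $\theta=N\wedge T_{\bar n}$, and write $\|U\|_{\mathbf B^p}=\|\sup_{t\le N}|U(t)|\|_p$.

**Definition 3.1.** A *reward* is a continuous $\mathbb F$-adapted process $Z$ on $[0,N]$ with $\|Z\|_{\mathbf B^1}<\infty$, kept constant after $N$. A *skeleton reward* is a process
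$$Y(t)=\sum_{n=0}^{\bar n}y_n\mathbf 1\{T_n\le t\wedge\theta<T_{n+1}\},\qquad y_n\in L^1(\mathcal G_{T_n}).$$
Its largest absolute jump is denoted by $J=J(Y)$. Its skeleton value is $V(Y)=\sup_\nu\mathbb E\,Y(T_\nu)$, where $\nu\le\bar n$ runs over the stopping times of $(\mathcal G_{T_n})$.

In the notation of [4], $Y=Z^k(\cdot\wedge T\wedge T^k_{e(k,T)})$ and $V(Y)=V^k_0$. Statements (1.2) and (1.3) concern one level $k$ at a time, so we work at a fixed level. We define $S(Y)$ by (1.1). Clearly $V(Y)\le S(Y)$.

For $1\le p\le\infty$, let $K_p=K_p(d,N)$ and $\Gamma_p=\Gamma_p(d,N)$ be the least constants such that, for all rewards $Z$ and skeleton rewards $Y$,
$$|S(Z)-V(Y)|\le K_p\|Z-Y\|_{\mathbf B^p},\qquad S(Y)-V(Y)\le\Gamma_p\|J\|_p.$$
Both are nonincreasing in $p$. Continuity of $Z$ gives $J\le2\sup|Z-Y|$. Since also $|S(Z)-S(Y)|\le\|Z-Y\|_{\mathbf B^1}$, we obtain
$$K_p\le2\Gamma_p+1.\tag{3.1}$$
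For a converse we need to smooth the jumps of $Y$ without anticipation.

**Lemma 3.1.** *Let $Y$ be a bounded skeleton reward with $\|J\|_1>0$.*

1. *For $p\in\{1,\infty\}$ we have $K_p\ge2\big(S(Y)-V(Y)\big)/\|J\|_p-1$.*
2. *Suppose $J\le1$, and let $\tau\le N$ be an $\mathbb F$-stopping time which is almost surely not a jump time of $A$. Then $K_\infty\ge2\big(\mathbb E\,Y(\tau)-V(Y)\big)+1$.*

*Proof.* For $t\in[T_n,T_{n+1})$ put
$$\phi(t)=n+\frac{t-T_n}{t-T_n+1-\max_j|X^j(t)|}.$$
This process is continuous and adapted, and it equals $n$ only at $T_n$. For $0<\eta<1/2$ let $\rho_n=\frac12(1-|\phi-n|/\eta)^+$. At each time, at most one $\rho_n$ is nonzero.

Let $\delta_n(t)=\mathbb E[Y(T_n)-Y(T_{n-1})\mid\mathcal F_t]$, which is continuous because $\mathbb F$ is Brownian. On $[0,N]$ define
$$Z_\eta(t)=Y(t)+\sum_{n=1}^{\bar n}\rho_n(t)\,\delta_n(t)\big(\mathbf 1_{t<T_n}-\mathbf 1_{t\ge T_n}\big).$$
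The jumps cancel, so $Z_\eta$ is a bounded reward. Also $|Z_\eta-Y|\le\frac12\|J\|_\infty$. As $\eta\downarrow0$, the compact set $\{|\phi-n|\le\eta\}$ decreases to $\{T_n\}$. Hence $\limsup_{\eta\downarrow0}\|Z_\eta-Y\|_{\mathbf B^1}\le\frac12\mathbb EJ$. Assertion 1 follows from $S(Z_\eta)\ge S(Y)-\|Z_\eta-Y\|_{\mathbf B^1}$.

For assertion 2, take $Z'_\eta=Z_\eta+\frac12-\sum_{n=1}^{\bar n}\rho_n$. Then $|Z'_\eta-Y|\le\frac12$ and $Z'_\eta(\tau)\to Y(\tau)+\frac12$ almost surely. ∎

**Proposition 3.1.** *For every $d\ge1$ and $1\le p\le\infty$,*
$$\liminf_{N\to\infty}\Gamma_p(d,N)\ge d,\qquad\liminf_{N\to\infty}K_p(d,N)\ge2d+1.$$
*Thus (1.2) and (1.3) fail in every dimension. For $d=1$ we have $K_p(1,N)\le3$, and hence $K_p(1,N)\to3$.*

*Proof.* Take $Y=\sum_jA^j(\cdot\wedge\theta)$. Then $J\le1$, and $V(Y)=0$ by (P3). Fix $0<\eta<1$, and let $\tau$ be the first integer time at which $X^j\le-1+\eta$ for all $j$.

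This time is almost surely finite. Indeed, the condition holds at $t+1$ if, during $[t,t+1]$, each $B^j$ stays within $\eta/4$ of a path that rises linearly to $A^j(t)+5/2$ at time $t+1/2$ and then falls linearly to $A^j(t)+1+\eta/2$. Given $\mathcal F_t$, this event has probability at least $c_{d,\eta}>0$.

Optional stopping for $B$ gives
$$\mathbb E\,Y(\tau\wedge N)=-\mathbb E\sum_jX^j(\tau\wedge\theta).$$
The lower limit of the right side as $N\to\infty$ is at least $d(1-\eta)$. Letting $\eta\downarrow0$ and using Lemma 3.1(2), we get both lower bounds.

Now let $d=1$. The skeleton increments after $T_n$ are then independent of $\mathcal F_{T_n}$. So the Snell envelope of $(Y(T_n))$ for $(\mathcal G_{T_n})$ is also a supermartingale for $(\mathcal F_{T_n})$. Given an $\mathbb F$-stopping time $\tau$, put $\nu=\min\{n:T_n\ge\tau\}\wedge\bar n$. Then
$$\mathbb E\,Y(\tau)\le\mathbb E\,Y(T_\nu)+\mathbb EJ\le V(Y)+\mathbb EJ.$$
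Thus $\Gamma_p\le1$, and (3.1) gives $K_p\le3$. ∎

**Remark 3.1.** The proof of (1.2) in [13], at equation (4.5) there, rounds a stopping time down to the preceding skeleton time. The result need not be a stopping time. Rounding up costs one jump and repairs the argument for $d=1$. It does not suffice for $d\ge2$, since the example above still gains nearly $d-1$ after rounding up.

## 4. Error estimates

Fix $1\le p\le\infty$, with conjugate exponent $p'$. Put $q=3p'L$, so that $q=\infty$ when $p=1$. Let $H$ be the least integer $H\ge2$ with $\ell_q(H)\le1$. From (1.4) and $7\lambda/2>1$ we get
$$H\le h_p+C_p,\qquad\ell_q(u)\le e^{H-u}\quad(u\ge H).\tag{4.1}$$
In this section, sums over $t$ run over the integers $0\le t<N$. We write $\nabla U_t=U(t+1)-U(t)$.

### 4.1. Imitating a Brownian stopping time

Let $\tau$ be an integer-valued $\mathbb F$-stopping time, and put $\Pi_i=\mathbb P(\tau\le i\mid\mathcal G_\infty)$. For every skeleton reward,
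$$\mathbb E\,Y(\tau)=Y(0)+\mathbb E\sum_t(1-\Pi_t)\nabla Y_t.\tag{4.2}$$
The sequence $\Pi$ is not $\mathbb G$-adapted. We shall replace it by one that is.

**Lemma 4.1.** *If $(F_t)$ is nondecreasing, $\mathbb G$-adapted and $[0,1]$-valued, then*
$$Y(0)+\mathbb E\sum_t(1-F_t)\nabla Y_t\le V(Y)+\mathbb EJ.$$

*Proof.* For $0<z<1$ let $\tau_z=\min\{t:F_t\ge z\}\wedge\lceil N\rceil$. The left side equals $\int_0^1\mathbb E\,Y(\tau_z)\,dz$. The index $\nu=\min\{n:T_n\ge\tau_z\}\wedge\bar n$ is a stopping time of $(\mathcal G_{T_n})$, and $|Y(T_\nu)-Y(\tau_z)|\le J$. ∎

A decision to stop cannot be undone, so the replacement should stay below $\Pi$. We build it from lower confidence bounds.

**Lemma 4.2.** *There are a sequence $F$ as in Lemma 4.1 and an event $\Omega_1$ with the following properties.*

1. *We have $(N+1)\|\mathbf 1_{\Omega_1}\|_{p'}\le C$. Outside $\Omega_1$, $F_t\le\Pi_{t-H}$ for all $t$.*
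2. *For all integers $s\ge0$ and $v\ge H$,*
$$\sum_{t\ge s+v}\mathbb E\big[(\Pi_{t-v}-F_t)^+\mid\mathcal G_s\big]\le Ce^{H-v}.\tag{4.3}$$

*Proof.* For $0\le i\le t-H$ put
$$b_{i,t}=\mathbb P(\tau\le i\mid\mathcal G_t)-3w_q(\{\tau\le i\},t).$$
Let $F_t$ be the maximum of $0$ and all $b_{i,t'}$ with $t'\le t$. Let $\Omega_1$ be the event that $b_{i,t}>\Pi_i$ for some pair $(i,t)$. If $q=\infty$, this event is null. Otherwise the conditional Markov inequality gives
$$\mathbb P(\Omega_1)\le(N+1)^23^{-q}\le(N+1)^2N^{-3p'}.$$
Since $\Pi$ is nondecreasing, property 1 follows.

Let $E_i=\{\tau\vee s=i\}\in\mathcal F_i$ and $p_i=\mathbb P(E_i\mid\mathcal G_s)$. For $t\ge s+v$, the event $\{\tau\le t-v\}$ is the disjoint union of $E_s,\dots,E_{t-v}$. Since $F_t\ge b_{t-v,t}$,
$$\mathbb E[(\Pi_{t-v}-F_t)^+\mid\mathcal G_t]\le4w_q(\{\tau\le t-v\},t)\le4\sum_{i=s}^{t-v}w_q(E_i,t).$$
Apply Theorem 2.1 at time $i$, then (4.1) and Jensen's inequality. This gives
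$$\mathbb E[w_q(E_i,t)\mid\mathcal G_s]\le2e^{H-(t-i)}p_i^{1-1/L}.$$
Sum first over $t\ge i+v$ and then over $i$. By Hölder's inequality, $\sum_{i<N}p_i^{1-1/L}\le(N+1)^{1/L}\le C$. This proves (4.3). ∎

### 4.2. Error estimates for the value

**Theorem 4.1.** *For all $d\ge1$, $N\ge16$ and $1\le p\le\infty$,*
$$\Gamma_p\le d\,h_p+C_pd,\qquad K_p\le2d\,h_p+C_pd.$$

*Proof.* By (3.1) and (4.1), it suffices to prove $\Gamma_p\le d(H+C)$. Let $\tau_0\le N$ be an $\mathbb F$-stopping time. Apply Lemma 4.2 to $\tau=\lceil\tau_0\rceil$, and put $g_t=(\Pi_t-F_t)^+$. By (4.2) and Lemma 4.1,
$$\mathbb E\,Y(\tau_0)-V(Y)\le\mathbb E|Y(\tau)-Y(\tau_0)|+\mathbb E\sum_tg_t|\nabla Y_t|+\mathbb EJ+\bar n\,\mathbb E[J\mathbf 1_{\Omega_1}].\tag{4.4}$$
By Hölder's inequality, the last two terms are at most $Cd\|J\|_p$.

**PART 1: The number of jumps during the delay.** We claim that, for every integer $s\ge0$,
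$$\mathbb E\Big[\sum_{t\ge s}g_t\nabla\mathsf n_t\,\Big|\,\mathcal G_s\Big]\le d(H+C).\tag{4.5}$$
For $t\ge s$ we have
$$g_t\le\mathbb P\big(\tau\vee s\le t<(\tau\vee s)+H\mid\mathcal G_\infty\big)+\mathbf 1_{t\ge s+H}(\Pi_{t-H}-F_t)^+.$$
By (2.2) at the stopping time $\tau\vee s$, the first term contributes at most $d(H+1)$ to (4.5).

For the second term, use (P2) at time $t$. We have $\nabla\mathsf n_t\le d+\widetilde{\mathsf n}(1)$, where $\widetilde{\mathsf n}$ counts the skeleton jumps of $\widetilde B$. The variable $\widetilde{\mathsf n}(1)$ has mean at most $2d$ and is independent of $\mathcal G_t\vee\sigma(D)$. By (2.3), $\Pi_{t-H}-F_t$ is measurable with respect to that $\sigma$-field. So we may replace $\nabla\mathsf n_t$ by $3d$ in this term, and (4.3) bounds its contribution by $Cd$. This proves (4.5).

**PART 2: The sizes of the jumps.** Put $J_0=0$ and $J_n=\max_{m\le n}|Y(T_m)-Y(T_{m-1})|$. Suppose that random variables $\gamma_n\ge0$ satisfy
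$$\mathbb E\Big[\sum_{n\ge m}\gamma_n\,\Big|\,\mathcal G_{T_m}\Big]\le a\qquad\text{for all }m\ge1.$$
Since $J_m$ is $\mathcal G_{T_m}$-measurable,
$$\mathbb E\sum_n\gamma_nJ_n=\mathbb E\sum_m(J_m-J_{m-1})\sum_{n\ge m}\gamma_n\le a\,\mathbb EJ.\tag{4.6}$$

First take $\gamma_n=\mathbf 1\{\tau_0<T_n\le\tau_0+1\}$. By (2.2) at $\tau_0\vee T_m$, we can use $a=1+2d$. This bounds the first term of (4.4) by $3d\,\mathbb EJ$.

Next take $\gamma_n=g_t$ when $T_n\in(t,t+1]$ with $t<N$, and $\gamma_n=0$ otherwise. The jumps in $[T_m,\lceil T_m\rceil]$ contribute at most $1+2d$ in conditional mean. The later jumps are covered by (4.5) at the integer-valued stopping time $\lceil T_m\rceil$. So (4.6) bounds the second term of (4.4) by $d(H+C)\mathbb EJ$. ∎

The factor $d$ in Theorem 4.1 is the rate at which the skeleton jumps. If the delay is charged to the time regularity of $Z$ instead, the dimension disappears. Write
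$$\omega_Z(r)=\sup_{|t-s|\le r}|Z(t)-Z(s)|.$$

**Theorem 4.2.** *Let $1<p\le\infty$ and $N\ge16$. In every dimension, for every reward $Z$ and every skeleton reward $Y$,*
$$|S(Z)-V(Y)|\le C_p\Big(\|Z-Y\|_{\mathbf B^p}+\|\omega_Z(\log\log N)\|_p\Big).$$
*In the original units, the argument of $\omega_Z$ is $\epsilon^2\log\log(T\epsilon^{-2})$.*

*Proof.* Put $\delta=\sup|Z-Y|$. Since $V(Y)\le S(Z)+\mathbb E\delta$, only the other inequality needs proof. Take $\tau_0$, $\tau$ and $F$ as in the preceding proof, and let $\Lambda=\sum_t|\Pi_{t-H}-F_t|$. We have
$$|\nabla Y_t|\le\omega_Z(1)+2\delta,\qquad J\le2\delta.$$
Formula (4.2) for $\tau+H$, together with Lemma 4.1, therefore gives
$$\mathbb E\,Z(\tau_0)\le V(Y)+3\mathbb E\delta+\mathbb E\,\omega_Z(H+1)+\mathbb E\big[\Lambda\,(\omega_Z(1)+2\delta)\big].\tag{4.7}$$

Let $\Lambda_0=\sum_t(\Pi_{t-H}-F_t)^+$, so that $\Lambda\le\Lambda_0+(N+1)\mathbf 1_{\Omega_1}$. For each integer $k\ge0$, telescoping gives $\sum_t(\Pi_{t-H}-\Pi_{t-H-k})\le k$. Thus (4.3), with $s=0$ and $v=H+k$, yields
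$$\mathbb E(\Lambda_0-k)^+\le Ce^{-k}.$$
As $p'<\infty$, it follows that $\|\Lambda\|_{p'}\le C_p$. Finally, $H+1\le C_p\log L$ by (1.4) and (4.1). Apply Hölder's inequality and the subadditivity of $\omega_Z$ in (4.7). ∎

## 5. Sharpness of the error estimates

### 5.1. A repeated lottery on the skeleton

We construct a reward that repeatedly charges a fee of about $dh_p$ and then pays a prize with the same mean. The skeleton observer cannot profit from it. The Brownian observer will occasionally know that the prize is almost worthless, and will stop before paying the fee.

Fix $p\in\{1,\infty\}$ and $d\le N$. Put $h=h_p$ and $u=\lfloor h\rfloor$, and note that $u\le L$. Suppose that $u\ge1$, which implies $d\ge2$. Set
$$m=\lceil N^{1/4}\rceil,\qquad M=d\lceil N^{1/2}\rceil.$$
If $p=1$, let $\beta_k=1$, and let $b$ be a large finite number chosen below. If $p=\infty$, let $b=1$ and
$$\beta_k=c_1\min\big\{1,\sqrt{Le^{\lambda k}/d}\big\},$$
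where $c_1\le1$ is a small absolute constant chosen below.

There are $m$ rounds. Round $i$ opens at an integer time $r_i$, with $r_1=0$. Put $s_i=r_i+1$, and let $(\zeta_j,\sigma_j)$ describe the first jump of $A^j$ after $s_i$. For $1\le k\le u$ define
$$U_{i,k}=\mathsf n(s_i+k)-\mathsf n(s_i+k-1),\qquad P_{i,k}=\prod_{j:\,k<\zeta_j\le k+1}(1+\beta_k\sigma_j).$$
The prize is $G_i=\sum_kU_{i,k}P_{i,k}$. It is known at time $s_i+u+1$.

A process $Y^*$ starts from $0$ and moves as follows in round $i$.

- It decreases by $1$ at each skeleton jump in $(s_i,s_i+u]$.
- It increases by $(G_i/M)\wedge b$ at each of the first $M$ skeleton jumps after $s_i+u+1$.

It is otherwise constant. The round closes at the first integer time $r_{i+1}$ by which these $M$ jumps have occurred and every coordinate has jumped after $s_i$. The $r_i$ are $\mathbb G$-stopping times determined by the clock. The process $Y=Y^*(\cdot\wedge\theta)$ is a bounded skeleton reward.

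### 5.2. The lower bound

**Theorem 5.1.** *If $N\ge16$, $d\le N$ and $1\le p\le\infty$, then*
$$\Gamma_p\ge d\,h_p-Cd,\qquad K_p\ge2d\,h_p-Cd.$$

*Proof.* By monotonicity in $p$, it suffices to treat $p=1$ and $p=\infty$. The claim is trivial for bounded $h$. Since $h\le L$, we may assume that $u\ge1$ and that $N$ exceeds a suitable absolute constant. We use the reward of Section 5.1.

**PART 1: The skeleton value is at most zero.** Let $P_{i,k}(t)$ be the product of those factors of $P_{i,k}$ whose jumps have occurred by time $t$. Put
$$\mathcal M(t)=\sum_{i,k}U_{i,k}\big(P_{i,k}(t)-1\big).$$
By (P3), conditionally on $\mathcal C$, the sequence $(\mathcal M(T_n))$ is a bounded martingale starting at $0$.

The product $P_{i,k}(t)$ equals $1$ until the fee $U_{i,k}$ has been charged in full. No part of $G_i$ is paid until all products of round $i$ are complete. Hence $Y^*\le\mathcal M$. Since $\theta$ is $\mathcal C$-measurable, optional stopping gives $V(Y)\le0$.

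**PART 2: The gain in one round.** Put $\kappa=\frac14\min\{1,\sqrt{L/d}\}$ and $\gamma=N^{-1/8}$. With $x_j=X^j(s_i)$, define
$$W_i=\prod_{j=1}^d(1-\kappa\sin\pi x_j),\qquad a_i=\min\{1,\gamma W_i\}.$$
The Brownian observer, if still playing, stops at $s_i$ with probability $a_i$, using independent auxiliary randomness.

Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal K_{r_i}]$. By (P3), $\mathbb E_iW_i=1$ and $\mathbb E_iW_i^2\le e^{d\kappa^2}\le N^{1/16}$. Since $\min\{1,y\}\ge y-y^2$ for $y\ge0$,
$$\mathbb E_ia_i\ge\gamma/2.\tag{5.1}$$

We next show that the prize is small on average when the observer stops. We have $W_iP_{i,k}=\prod_j\Xi_j$, where
$$\Xi_j=(1-\kappa\sin\pi x_j)\big(1+\beta_k\sigma_j\mathbf 1_{k<\zeta_j\le k+1}\big)\in[0,4].$$
Since $A^j$ is integer-valued,
$$\mathbb E_i\sin^2\pi x_j=\mathbb E_i\sin^2\pi B^j(r_i+1)\ge\tfrac12\big(1-e^{-2\pi^2}\big).$$
Symmetry and (2.5) now give $\mathbb E_i\Xi_j\le1-c\kappa\beta_ke^{-4\lambda k}$.

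Split $U_{i,k}$ into its $d$ coordinate counts, each of conditional mean at most $2$. Independence of the coordinates yields
$$\mathbb E_i[W_iU_{i,k}P_{i,k}]\le8d\exp\big(-c(d-1)\kappa\beta_ke^{-4\lambda k}\big).\tag{5.2}$$
Note that $d\kappa=\frac14e^{4\lambda h_1}$. If $\beta_k\ge c_1$, then
$$d\kappa\beta_ke^{-4\lambda k}\ge c\,e^{4\lambda(h_1-k)}.$$
Otherwise $p=\infty$ and $d>Le^{\lambda k}$, so
$$d\kappa\beta_ke^{-4\lambda k}=\tfrac{c_1}4Le^{-7\lambda k/2}\ge c\,e^{7\lambda(h_\infty-k)/2}.$$
In both cases, for $k\le u$, the right side of (5.2) is at most $8d\exp(-ce^{h-k})$. Summing over $k$ and using (5.1), we obtain
$$\mathbb E_i[a_iG_i]\le Cd\gamma\le Cd\,\mathbb E_ia_i.$$

Let $\Delta_i=G_i-\sum_kU_{i,k}$. By (P3), $\mathbb E_i\Delta_i=0$. By (2.2) at $s_i$, we have $\mathbb E_i[a_i\sum_kU_{i,k}]\ge d(u-1)\mathbb E_ia_i$. Therefore
$$\mathbb E_i[(1-a_i)\Delta_i]=-\mathbb E_i[a_i\Delta_i]\ge d(u-C)\,\mathbb E_ia_i.\tag{5.3}$$

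**PART 3: Summing over rounds.** Let $\iota$ be the round in which the observer stops, and put $\tau=s_\iota$. If there is no such round, put $\iota=m+1$ and $\tau=r_{m+1}$.

Every coordinate jumps in $(s_{i-1},r_i]$, so $a_1,\dots,a_{i-1}$ are $\mathcal K_{r_i}$-measurable. Thus (5.1) gives $\mathbb P(\iota>m)\le e^{-N^{1/8}/2}$, and (5.3) gives
$$\mathbb E\sum_{i<\iota}\Delta_i=\sum_{i=1}^m\mathbb E\Big[\Delta_i\prod_{l\le i}(1-a_l)\Big]\ge d(u-C)\,\mathbb P(\iota\le m)\ge dh-Cd.$$

The cap $b$ lowers $\mathbb E\,Y^*(\tau)$ from this value by at most $\sum_i\mathbb E(G_i-bM)^+$. For $p=1$, choose $b$ so that this sum is at most $1$. For $p=\infty$, properties (P3) and (P4) give
$$\mathbb EP_{i,k}^4\le\exp\big(Cd\beta_k^2e^{-\lambda k}\big)\le\exp(Cc_1^2L)\le N^{1/4},$$
provided $c_1$ is small enough. Hence
$$\|G_i\|_2\le\sum_k\|U_{i,k}\|_4\|P_{i,k}\|_4\le CdLN^{1/16}.$$
The loss is then at most $\sum_i\mathbb EG_i^2/M\le CdL^2N^{-1/8}\le Cd$. In both cases,
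$$\mathbb E\,Y^*(\tau)\ge dh-Cd.\tag{5.4}$$

**PART 4: The horizon and the largest jump.** Put $t_0=N^{15/16}$. Let $\Omega_2\in\mathcal C$ be the event that, for some $j$, either $\mathsf n^j(t_0)\ge N-1$ or one of the first $\lceil N\rceil$ waiting times of $A^j$ exceeds $N^{1/8}$. By (2.2) with $r=32$, (P4) and $d\le N$, we have $\mathbb P(\Omega_2)\le C/N$.

Outside $\Omega_2$, each round lasts at most $CN^{5/8}$. Thus $r_{m+1}\le CN^{7/8}<t_0<\theta$, and $Y=Y^*$. Given $\mathcal C$, the expected total variation of $Y^*$ is at most $2\sum_{i,k}U_{i,k}$. This sum has $L^2$ norm at most $CdLN^{1/4}$. By the Cauchy–Schwarz inequality, $\mathbb E|Y(\tau)-Y^*(\tau)|\le Cd$.

For each fixed value of the auxiliary randomness, $\tau\wedge N$ is an $\mathbb F$-stopping time. So (5.4) and Part 1 imply
$$S(Y)-V(Y)\ge dh-Cd.$$
For $p=\infty$ we have $J\le1$. For $p=1$,
$$\mathbb EJ\le1+\sum_i\mathbb EG_i/M\le1+CLN^{-1/4}.$$
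Since $hLN^{-1/4}\le C$, the bound on $\Gamma_p$ follows in both cases. Lemma 3.1(1) gives the bound on $K_p$. ∎

Theorems 4.1 and 5.1 together prove (1.5). Taking $N$ large gives the constant that is valid for all meshes.

**Corollary 5.1.** *Uniformly in $1\le p\le\infty$,*
$$\sup_{N\ge16}K_p(d,N)=\frac4{\pi^2}\,d\log d+O(d).$$

*Proof.* We have $K_\infty\le K_p\le K_1$ and $h_1\le2\pi^{-2}\log d$. When $\log N\ge d$, we also have $h_\infty=2\pi^{-2}\log d$. ∎

**Corollary 5.2.** *Let $1<p<\infty$. Theorem 4.2 becomes false if $\log\log N$ is replaced by any function $r(N)=o(\log\log N)$.*

*Proof.* Take $d=\lfloor N\rfloor$. Let $Y$ be the reward constructed above for $p=\infty$, and let $Z=Z_\eta$ be as in the proof of Lemma 3.1. Then $|Z-Y|\le\frac12$, and $S(Z)-V(Y)\ge cd\log\log N$ for large $N$. On the other hand,
$$\omega_Z(r)\le1+(r+2)\max_{t<N}\nabla\mathsf n_t.$$
By (2.1), $\nabla\mathsf n_t\le2d+2\big|\sum_j\int_t^{t+1}X^j\,dB^j\big|$. The martingale here has quadratic variation at most $d$. The Burkholder–Davis–Gundy inequality with exponent $p\vee2$ gives
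$$\big\|\max_{t<N}\nabla\mathsf n_t\big\|_p\le2d+C_p\sqrt{Nd}\le C_pd.$$
So the modified right side in Theorem 4.2 would be $O_p(d(1+r(N)))$, which is a contradiction. ∎

**Example 5.1.** Let $T=1$ and $\epsilon=2^{-k}$ with $k\ge2$, the mesh used in the numerical example of [4]. For $p>1$, up to an error $O_p(d)$,
$$K_p=\frac{d}{\pi^2}\times\begin{cases}4\log d,&d\le k,\\[2pt] 2\log(dk),&k\le d\le k^{9/7},\\[2pt] \frac{32}7\log k,&k^{9/7}\le d\le4^k.\end{cases}$$
For $p=1$, the middle formula holds on the whole range $k\le d\le4^k$.

## 6. Final Remarks

For $d\le T\epsilon^{-2}$, the largest gain of a Brownian observer corresponds to a delay of $\epsilon^2(h_p+O_p(1))$, during which the skeleton makes about $dh_p$ jumps. This is a worst case over all rewards, and particular rewards may do much better. Apart from the limit $K_p(1,N)\to3$, we have not identified the term of order $d$ in (1.5).

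The growth with dimension comes from the fact that the coordinates are observed at different times. Leão, Ohashi and de Souza [14] use a different skeleton, which records the whole vector $B$ at each exit from a cube. Its increments after $T_n$ are independent of $\mathcal F_{T_n}$. The last paragraph of the proof of Proposition 3.1 therefore applies, and for that skeleton (1.3) holds with constant $3$ in every dimension.

## 7. Appendix

Here we prove Theorem 2.1. We use Bonami's inequality [5]. For finitely many independent fair signs $\varepsilon_j$, real coefficients $a_I$ and $2\le r<\infty$, it states that
$$\Big\|\sum_Ia_I\prod_{j\in I}\varepsilon_j\Big\|_r^2\le\sum_I(r-1)^{|I|}a_I^2.$$

**Lemma 7.1.** *Let $\xi_j$ be finitely many independent centered variables with $|\xi_j|\le1$, and put $\xi_I=\prod_{j\in I}\xi_j$. For $2\le r<\infty$, real coefficients $a_I$ and any event $E$,*
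$$\Big\|\sum_Ia_I\xi_I\Big\|_r^2\le\sum_Ir^{|I|}a_I^2,\qquad\sum_Ir^{-|I|}\big(\mathbb E[\mathbf 1_E\xi_I]\big)^2\le\mathbb P(E)^{2-2/r}.$$

*Proof.* Given $\xi$, choose independent signs $\varepsilon_j$ with means $\xi_j$. Unconditionally, they are independent and fair. Jensen's inequality and Bonami's inequality give the first bound. For the second, take $a_I=r^{-|I|}\mathbb E[\mathbf 1_E\xi_I]$, and apply Hölder's inequality and the first bound to $\mathbb E[\mathbf 1_E\sum_Ia_I\xi_I]$. ∎

*Proof of Theorem 2.1.* We work conditionally on $\mathcal G_s$, with the notation of (P2). Let $\mu_j$ be the law of $x_j$. Let $R=\{j:\zeta_j>u\}$ be the set of coordinates that are still silent at time $s+u$. Define $D^u_j=D_j$ for $j\notin R$, and let $D^u_j$ be a fixed symbol for $j\in R$.

The information gained by $\mathbb G$ during $(s,s+u]$ contains $D^u$ and is contained in $\sigma(D^u,\widetilde B)$. By (P2), $w_q(E,s+u)$ is therefore the conditional $L^q$ norm, given $D^u$, of
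$$\mathbb P(E\mid D)-\mathbb P(E\mid D^u).$$

**PART 1: Placing $R$ inside a larger random set.** Let $\Phi(x)$ be the probability that the exit time from $x$ exceeds $u$. By (2.4), there is an absolute $c_0>0$ such that
$$f_x(v,\sigma)\ge c_0e^{\lambda u}\Phi(x)\qquad(1\le v\le2).$$
Mark every $j\in R$. If $\zeta_j\in[1,2]$, mark $j$ with probability $c_0e^{\lambda u}\Phi(x_j)/f_{x_j}(D_j)$, using independent randomization. Mark no other coordinate. Let $\mathcal W$ be the marked set, and put $O=(\mathcal W,(D_j)_{j\notin\mathcal W})$.

Given $\mathcal F_s$, the density of $D_j$ on the event that $j$ is marked equals
$$\Phi(x_j)\Big(c_0e^{\lambda u}\mathbf 1_{1\le v\le2}+\frac{f_{x_j}(v,\sigma)}{\Phi(x_j)}\mathbf 1_{v>u}\Big).$$
The second summand has total mass one for every $x_j$. This has two consequences.

- Given $O$, the $x_j$ are independent. For $j\in\mathcal W$, the law of $x_j$ is $\nu_j(dx)\propto\Phi(x)\mu_j(dx)$.
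- Given $O$, the vector $D^u$ is independent of $(x,\mathbf 1_E)$. The set $R$ contains each element of $\mathcal W$ independently with probability $\alpha=(1+2c_0e^{\lambda u})^{-1}\le Ce^{-\lambda u}$.

Moreover, $O$ and $D$ are conditionally independent given $D^u$. Indeed, the coordinates are independent, and $D^u_j$ determines either $D_j$ or the $j$th component of $O$. Put
$$\Psi=\mathbb P(E\mid O,D)-\mathbb P(E\mid O).$$
Then $\mathbb E[\Psi\mid D]=\mathbb P(E\mid D)-\mathbb P(E\mid D^u)$. Minkowski's integral inequality gives
$$\mathbb E\,w_q(E,s+u)\le\mathbb E\|\Psi\|_*,\tag{7.1}$$
where $\|\cdot\|_*$ denotes the conditional $L^q$ norm given $(O,D^u)$.

**PART 2: The likelihood of a late jump.** Given $(O,D^u)$, the $D_j$ with $j\in R$ are independent, with densities
$$\bar f_j(y)=\int\frac{f_x(y)}{\Phi(x)}\,\nu_j(dx),\qquad y=(v,\sigma),\ v>u.$$
Put $k_j(x,y)=f_x(y)/(\Phi(x)\bar f_j(y))$. By Bayes' formula,
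$$\mathbb P(E\mid O,D)=\mathbb E\Big[\mathbf 1_E\prod_{j\in R}k_j(x_j,y_j)\,\Big|\,O,D^u\Big]\Big|_{y=D}.\tag{7.2}$$
By (2.4),
$$k_j(x,y)=a(x)\,b_j(y)\Big(1+\sum_{m\ge2}m^2e^{-(m^2-1)\lambda v}\sigma^{m-1}\chi_m(x)\Big),$$
where
$$a(x)=\frac{\pi e^{-\lambda u}\cos(\pi x/2)}{2\lambda\,\Phi(x)}=1+O(e^{-3\lambda u}),\qquad b_j(y)=\frac{\lambda e^{-\lambda(v-u)}}{2\bar f_j(y)}\le C.$$

Center this series term by term, in $x$ under $\nu_j$ and in $y$ under $\bar f_j$. The kernel $k_j$ integrates to one in each variable, so the result is $k_j-1$. The leading term becomes $O(e^{-3\lambda u})$, because $a$ is that close to a constant. The remaining terms have total size $O(e^{-3\lambda u})$.

Thus $k_j-1$ is a series of products of centered functions, and the products of their sup norms sum to at most $\delta:=Ce^{-3\lambda u}$. Equivalently, $k_j$ is a countable convex combination of kernels
$$1+\delta\,\xi_j(x)\psi_j(y),$$
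with $\xi_j$ and $\psi_j$ centered and bounded by one. This representation does not depend on $O$ or $D$.

By (7.2), $\Psi$ is a convex combination, with fixed weights, of variables of the form
$$\Sigma=\sum_{\emptyset\ne I\subset R}\delta^{|I|}c_I\prod_{j\in I}\psi_j(D_j),\qquad c_I=\mathbb E\Big[\mathbf 1_E\prod_{j\in I}\xi_j(x_j)\,\Big|\,O\Big]\quad(I\subset\mathcal W).$$
It suffices to bound $\mathbb E\|\Sigma\|_*$ for each of them.

**PART 3: Three bounds.** Put $Q=\mathbb P(E\mid O)^{1-1/L}$. Clearly $|c_I|\le Q$. Lemma 7.1 with $r=L$ gives
$$\sum_{I\subset\mathcal W}L^{-|I|}c_I^2\le Q^2.\tag{7.3}$$
For $I\subset\mathcal W$ we have $\mathbb P(I\subset R\mid O)=\alpha^{|I|}$. Hence, for every $q$,
$$\mathbb E[\|\Sigma\|_*\mid O]\le\sum_{\emptyset\ne I\subset\mathcal W}(\alpha\delta)^{|I|}|c_I|.\tag{7.4}$$

First, if $d\alpha\delta\le1$, the right side of (7.4) is at most
$$Q\big((1+\alpha\delta)^d-1\big)\le2Q\,d\alpha\delta.$$

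Second, if $\sqrt{dL}\,\alpha\delta\le1$, the Cauchy–Schwarz inequality and (7.3) bound it by
$$Q\big((1+L\alpha^2\delta^2)^d-1\big)^{1/2}\le2Q\sqrt{dL}\,\alpha\delta.$$

Third, suppose $q<\infty$ and $\sqrt{qL\alpha}\,\delta\le1$. Apply Lemma 7.1 to the variables $\psi_j(D_j)$, then Jensen's inequality in $R$, and then (7.3). This gives
$$\mathbb E[\|\Sigma\|_*\mid O]\le\Big(\sum_{\emptyset\ne I\subset\mathcal W}(q\alpha\delta^2)^{|I|}c_I^2\Big)^{1/2}\le Q\sqrt{qL\alpha}\,\delta.$$

Choose $C_0$ so that $\alpha\delta\le C_0e^{-4\lambda u}$ and $\sqrt\alpha\,\delta\le C_0e^{-7\lambda u/2}$. If $\ell_q(u)\le1$, the bound corresponding to the smallest term in $\ell_q(u)$ applies, and gives $\mathbb E[\|\Sigma\|_*\mid O]\le2Q\,\ell_q(u)$. By Jensen's inequality, $\mathbb EQ\le\mathbb P(E)^{1-1/L}$. Together with (7.1), this proves the theorem. ∎
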